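\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the Oscillations in Linear Cournot Games:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study simultaneous best responses in the Cournot oligopoly with a linear price function, constant unit costs that may differ among firms, and non-negative quantities. A theorem of Liu, Lu, Shan and Wang states that every trajectory converges to the Nash equilibrium or to an oscillation of period two. We give an elementary half-page proof, valid for any number of firms and any initial quantities. It follows the change of the quantity vector over two rounds. If this change is ever non-negative or non-positive as a vector, then the even and the odd rounds are monotone from that time on. Otherwise, the gap between its largest and smallest entries is at least halved in every round. We also recover the three forms of two-period oscillation in a few lines.
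\end{abstract}

\section{Introduction}

In the Cournot model~\cite{cournot}, $n$ firms sell the same good, each chooses how much to produce, and the total output sets the price. The simplest way to adjust over time is for every firm to play a best response to the quantities it has just observed. Whether this process settles down is an old question in oligopoly theory.

When all firms move at once, it need not reach an equilibrium. For linear prices and costs, Palander~\cite{palander} and Theocharis~\cite{theocharis} found that an interior equilibrium is stable with two firms, neutrally stable with three, and unstable with four or more. In the unstable regime some quantities hit zero, so the dynamics is no longer linear. C\'anovas et al.~\cite{canovas} studied this constrained system and exhibited orbits of period two. Liu, Lu, Shan and Wang~\cite{liu} then obtained the general result: for arbitrary unit costs, every trajectory converges to a periodic orbit (their Lemma~3), and the period is at most two (their Theorem~1).

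Their proof has four stages. It shows that quantities are eventually sorted by cost, averages the firms that always produce to form an auxiliary game, transfers convergence from that game to the original one, and finally bounds the period by a case analysis of the surviving firms. This suggests the following question:
\begin{quote}
{\em Can convergence and the bound on the period be proved together, without tracking which firms produce?}
\end{quote}

We show that they can. Our contributions, for the model of~\cite{liu} with linear price, constant unit costs and non-negative quantities, are the following.
\begin{itemize}
    \item We prove directly that the even rounds and the odd rounds of every trajectory converge (Theorem~\ref{thm:main}). This gives both convergence and the bound on the period. The proof needs only the convergence of bounded monotone sequences and of a geometric series. The costs cancel in its first step.
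    \item From the same first step, we rederive the uniqueness of the equilibrium and the three forms of two-period oscillation found in~\cite{liu} (Theorem~\ref{thm:forms}). The algorithms of~\cite{liu} for computing oscillations are a separate result, which we do not revisit.
\end{itemize}

\subsection{Related work}

Two-period cycles in the linear model were studied by Puu~\cite{puu} and C\'anovas et al.~\cite{canovas}. The closest work is that of Liu et al.~\cite{liu}, and two of our ingredients appear there. The proof of their Lemma~1 uses the fact that truncation at zero can only shrink a difference, and obtains a factor $1/2$ when comparing two firms in the same round. The proof of their Lemma~3 uses the fact that best responses reverse the coordinatewise order, so that two comparable rounds an even distance apart yield a monotone subsequence. The latter is a standard argument for monotone maps~\cite{hirsch}. Our addition is the observation that comparable rounds need not be found: if rounds $t$ and $t+2$ are never comparable, this alone forces their difference to decay geometrically. We measure the difference by its largest entry minus its smallest, as in the classical convergence proof for Markov chains~\cite{seneta}.

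Another line of research concerns networks with symmetric weights under parallel updates. Goles and Olivos~\cite{goles} showed that threshold networks of this kind have period at most two. Marcus and Westervelt~\cite{marcus} treated continuous states with an energy function, and Koiran~\cite{koiran} proved convergence of trajectories under suitable hypotheses. The Cournot dynamics also has symmetric weights, and the energy method shows that its two-round changes are square-summable. This excludes longer cycles, but convergence requires a further argument, because the two-period oscillations can form a continuum (see Section~\ref{sec:prelim}). Our proof uses no energy function and needs no such further step.

\section{Preliminaries}\label{sec:prelim}

There are $n\ge 1$ firms, and firm $i$ has unit cost $c_i\ge 0$. Given a quantity vector $\bm q\in\mathbb R_+^n$, the price is $A-\sum_j q_j$ for a constant $A>0$, and firm $i$ earns $(A-\sum_j q_j-c_i)\,q_i$. This is a strictly concave quadratic in $q_i$, whose maximizer over $q_i\ge0$ is
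\begin{align}\label{eq:br}
    F_i(\bm q):=\max\left\{0,\ \frac{A-c_i-\sum_{j\ne i}q_j}{2}\right\}.
\end{align}
The {\em best response dynamics} starts from any $\bm q^0\in\mathbb R_+^n$ and sets $\bm q^{t+1}=F(\bm q^t)$. The map $F$ is continuous and takes values in $[0,A/2]^n$, so every trajectory is bounded. Inequalities between vectors are coordinatewise.

\begin{definition}[Nash equilibrium and oscillation]
A Nash equilibrium is a fixed point of $F$. An oscillation of period $k\ge2$ is a periodic orbit of $F$ with least period $k$. Thus a two-period oscillation is a pair $\bm x\ne\bm y$ with $F(\bm x)=\bm y$ and $F(\bm y)=\bm x$.
\end{definition}

For example, with three firms and zero costs, $(z,z,z)$ and $(\frac A2-z,\frac A2-z,\frac A2-z)$ form a two-period oscillation for every $0\le z<A/4$.

\section{Periodic Oscillation}

We begin by subtracting two instances of Eq.~\eqref{eq:br}.

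\begin{lemma}\label{lem:diff}
Let $\bm x,\bm y\in\mathbb R_+^n$, $\bm d=\bm y-\bm x$ and $D=\sum_j d_j$. For each $i$ there is $\theta_i\in[0,1]$ such that
\begin{align}\label{eq:diff}
    F_i(\bm y)-F_i(\bm x)=-\frac{\theta_i}{2}\sum_{j\ne i}d_j=\frac{\theta_i}{2}\,(d_i-D).
\end{align}
If $F_i(\bm x)$ and $F_i(\bm y)$ are both positive, we may take $\theta_i=1$.
\end{lemma}

\begin{proof}
For real $a$ and $b$, we have $\max\{0,b\}-\max\{0,a\}=\theta(b-a)$ for some $\theta\in[0,1]$, and $\theta=1$ works when $a,b>0$. Apply this to Eq.~\eqref{eq:br}.
\end{proof}

The main theorem follows by comparing each round with the one two rounds later.

\begin{theorem}[Liu, Lu, Shan and Wang~\cite{liu}]\label{thm:main}
Under the update rule~\eqref{eq:br}, for every $\bm q^0\in\mathbb R_+^n$ the limits $\bm x=\lim_{k\to\infty}\bm q^{2k}$ and $\bm y=\lim_{k\to\infty}\bm q^{2k+1}$ exist and satisfy $F(\bm x)=\bm y$ and $F(\bm y)=\bm x$. Hence the dynamics converges to a Nash equilibrium or to a two-period oscillation, and no oscillation has a longer period.
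\end{theorem}

\begin{proof}
Let $\bm d^t=\bm q^{t+2}-\bm q^t$ and $D^t=\sum_j d_j^t$. Since $\bm d^{t+1}=F(\bm q^{t+2})-F(\bm q^t)$, Lemma~\ref{lem:diff} shows that
\begin{align}\label{eq:key}
    d_i^{t+1}\quad\text{lies between}\quad 0\quad\text{and}\quad -\frac12\sum_{j\ne i}d_j^t=\frac{d_i^t-D^t}{2}.
\end{align}

\medskip\noindent{\bf Case 1: for some $T$, either $\bm d^T\ge\bm 0$ or $\bm d^T\le\bm 0$.}
By~\eqref{eq:key}, $\bm d^t\ge\bm 0$ implies $\bm d^{t+1}\le\bm 0$, and $\bm d^t\le\bm 0$ implies $\bm d^{t+1}\ge\bm 0$. So the signs alternate from round $T$ on. The sequences $\{\bm q^{2k}\}$ and $\{\bm q^{2k+1}\}$ are therefore eventually monotone. As they are bounded, they converge.

\medskip\noindent{\bf Case 2: every $\bm d^t$ has a positive entry and a negative entry.}
Let $w^t=\max_i d_i^t-\min_i d_i^t$. Fix $t$, and let $d_i^{t+1}>0$ and $d_j^{t+1}<0$ be the largest and smallest entries of $\bm d^{t+1}$. Given these signs, \eqref{eq:key} bounds the first from above and the second from below, so
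\begin{align*}
    w^{t+1}=d_i^{t+1}-d_j^{t+1}\le\frac{d_i^t-D^t}{2}-\frac{d_j^t-D^t}{2}=\frac{d_i^t-d_j^t}{2}\le\frac{w^t}{2}.
\end{align*}
Since $\bm d^t$ has entries of both signs, $\|\bm q^{t+2}-\bm q^t\|_\infty\le w^t\le 2^{-t}w^0$. This bound is summable, so $\{\bm q^{2k}\}$ and $\{\bm q^{2k+1}\}$ converge.

\medskip
In both cases, the continuity of $F$ gives $F(\bm x)=\bm y$ and $F(\bm y)=\bm x$. If the trajectory is itself periodic, then $\{\bm q^{2k}\}$ is periodic and convergent, hence constant, and the period is at most two.
\end{proof}

Next, we describe the possible limits. Uniqueness of the equilibrium is classical, and the three forms below are those of~\cite[Theorem~2]{liu}. Both follow by solving Eq.~\eqref{eq:diff} for $d_i$.

\begin{theorem}\label{thm:forms}
Under the update rule~\eqref{eq:br}, there is exactly one Nash equilibrium. The two vectors of any two-period oscillation can be labeled so that $\bm x\le\bm y$. If $k_1$ is the number of firms that produce in both periods, then one of the following holds.
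\begin{enumerate}
    \item {\bf Case $k_1=0$:} No firm produces in $\bm x$.
    \item {\bf Case $k_1\in\{1,2\}$:} At least one further firm produces in $\bm y$ only.
    \item {\bf Case $k_1=3$:} No further firm produces in either period.
\end{enumerate}
\end{theorem}

\begin{proof}
An equilibrium exists by Brouwer's theorem, since $F$ maps the cube $[0,A/2]^n$ continuously into itself. If $\bm x$ and $\bm y$ are equilibria, the left side of Eq.~\eqref{eq:diff} equals $d_i$, so $d_i=-\frac{\theta_i}{2-\theta_i}D$. Summing over $i$ gives $\bigl(1+\sum_i\frac{\theta_i}{2-\theta_i}\bigr)D=0$. Hence $D=0$ and $\bm d=\bm 0$.

If $\bm x$ and $\bm y$ form a two-period oscillation, the left side of Eq.~\eqref{eq:diff} equals $-d_i$, so
\begin{align*}
    d_i=\frac{\theta_i}{2+\theta_i}\,D.
\end{align*}
As $\bm d\ne\bm 0$, we have $D\neq0$, and we label the vectors so that $D>0$. Then $\bm d\ge\bm 0$, that is, $\bm x\le\bm y$. The firms that produce in both periods are thus exactly those with $x_i>0$, which settles the case $k_1=0$. For each such firm we may take $\theta_i=1$, so $d_i=D/3$. The entries of $\bm d$ are non-negative and sum to $D$. Therefore $k_1\le 3$, with equality exactly when every other firm has $d_i=0$, that is, $y_i=x_i=0$.
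\end{proof}

\section{Conclusion}

We proved the period-two theorem for the linear Cournot game through a single alternative: the two-round change either becomes one-signed or decays geometrically. The argument makes little use of linearity. Suppose that $F_i(\bm q)=r_i(\sum_{j\ne i}q_j)$, where each $r_i:\mathbb R_+\to\mathbb R_+$ is non-increasing and Lipschitz with constant $L<1$. Then $0\le F_i\le r_i(0)$, and~\eqref{eq:key} holds with $L$ in place of the factor $1/2$. So Theorem~\ref{thm:main} holds for these reaction functions, with the same proof.

The argument does use the fact that a firm's update is independent of its own previous quantity. The conclusion of~\cite{liu} remarks, without proof, that the bound on the period persists when firms average the best response with their previous quantity. If the best response there means Eq.~\eqref{eq:br}, the remark needs a further hypothesis. Take $n=15$, $A=28$, zero costs and $\bm q^{t+1}=\frac12\bm q^t+\frac12F(\bm q^t)$. A common quantity $z$ is then updated to $\frac12z+\frac12\max\{0,14-7z\}$, and $1\mapsto4\mapsto2\mapsto1$ has period three. Complicated dynamics under partial adjustment are a known phenomenon~\cite{bischi}. It would be interesting to determine, for unequal costs, exactly which weights preserve Theorem~\ref{thm:main}.

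\end{document}
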